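\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\Field}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rc}{R^{\mathrm{const}}}

\begin{document}

\title{On the Constant Redundancy of\\ Singular Relative Entropy Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of simulating $n$ independent copies of a singular channel, measured by the entropy of the output given the common randomness, exceeds the mutual information by at most $\log e$ bits. Bits-back coding has been proposed as a way to remove the overhead of such channels. We ask how much of this last constant can be removed when the channel is fixed and $n$ grows.

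We first consider additive noise that is uniform on a convex body $K \subset \Reals^d$, for any input with a positive density and finite mutual information. If $K$ is not a centrally symmetric polytope, we prove that the redundancy converges to exactly $\log e$, and that bits-back codes cannot reduce it. Thus, noise on a square has no redundancy, while noise on a disc, a triangle or a square with slightly rounded corners costs a full nat in the limit. The reason is that periodic arrangements of translates of $K^n$ then cover asymptotically no more space than random ones of the same density.

We also show that the limit takes infinitely many values between $0$ and $\log e$. For the channel that outputs a uniform point on a uniformly random line in $\Field_q^2$, it equals $(1 + \Oh(1/q))\log(eq)/q$.
\end{abstract}

\section{Introduction}
Let $X, Y \sim P_{X,Y}$ have finite mutual information $I[X;Y]$. In relative entropy coding, a sender observes iid inputs $X^n$ and transmits a binary string, from which a receiver must produce $Y^n$ such that the pairs $(X_i, Y_i)$ are iid with law $P_{X,Y}$. The two parties share \textit{common randomness} $Z$ that is independent of $X^n$. The cost of this task is governed by
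\begin{align}
H_n^* = \inf \Ent[Y^n \mid Z],
\end{align}
where the infimum is over all ways of writing $Y^n$ as a function of $X^n$ and such a $Z$. This is the ideal codelength, and the best prefix-free code exceeds it by at most one bit.

The work of Harsha et al. \cite{harsha} and Li and El Gamal \cite{sfrl} shows that $0 \leq H_n^* - nI[X;Y] \leq \log n + \Oh(1)$. Under regularity conditions, Sriramu and Wagner \cite{sw} and Flamich, Sriramu and Wagner \cite{fsw} found the true coefficient of $\log n$: it is $0$ for \textit{singular} channels (see Section~\ref{sec:background}) and $1/2$ for the others. Flamich and Hill \cite{bbrs} proposed to explain the singular case by bits-back coding, in which the receiver returns part of the overhead to the message stream. Soon afterwards, the ring toss code of Hill et al. \cite{ringtoss} achieved
\begin{align}
\label{eq:ringtoss}
H_n^* \leq nI[X;Y] + \log e
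\end{align}
for singular channels with a bounded density ratio. The boundedness assumption was removed in \cite[Thm.~1, Prop.~3]{functional} and \cite{li}. The same constant had appeared in Ling and Li's quantisers with uniformly distributed error \cite{rsuq}.

For singular channels, the first undetermined term is therefore the \textit{constant redundancy}
\begin{align}
\Rc = \lim_{n \to \infty} \left( H_n^* - nI[X;Y] \right) \in [0, \log e].
\end{align}
The available results leave its value open, for three reasons:
\begin{enumerate}
\item The best general converse is the functional information, and for singular channels this equals the mutual information \cite{ringtoss,functional}.
\item Coban, Shkel and Telatar \cite{perfect} characterise the finite channels with zero redundancy, but do not determine the redundancy of the others.
\item Li \cite{li} finds the optimal constant term in the worst case over all channels of a given large mutual information. His extremal channels are not powers of a fixed channel.
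\end{enumerate}

This paper studies $\Rc$ for the vector version of a basic singular channel: $Y = X + U$, with $U$ uniform on a convex body $K \subset \Reals^d$. For inputs with a positive density, such as Gaussians, Theorem~\ref{thm:rate} gives
\begin{align}
\label{eq:cases}
\Rc =
\begin{cases}
0 & \text{if $K$ tiles $\Reals^d$ by translations,} \\
\log e & \text{if $K$ is not a symmetric polytope.}
\end{cases}
\end{align}
The first case is dithered quantisation \cite{zf}, and the second is our main result. To our knowledge, these are the first fixed singular channels for which a non-zero value of $\Rc$ has been determined. For the remaining bodies, the symmetric polytopes that do not tile, we prove only that $\Rc > 0$.

The main step is a covering bound (Theorem~\ref{thm:covering}): if $K$ is not a symmetric polytope, then a periodic arrangement of translates of $K^n$ with density $\lambda$ covers at most a fraction $1 - e^{-\lambda} + o(1)$ of space. The closest result we know is due to Hoehner and Kur \cite{hk}, who study the optimality of random partial coverings of a high-dimensional sphere by caps. Failure to tile does not by itself imply such a bound. Indeed, Kuang and Wang \cite{kw} and Barnes and Jaffe \cite{bj} use parity constructions to cover all of $\mathbb{Z}_3^n$ by translates of $\{0,1\}^n$ with density at most $2$.

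In the same spirit, we show that (\ref{eq:cases}) does not extend to a dichotomy for all singular channels. Theorem~\ref{thm:affine} exhibits finite channels with $\Rc = (1 + \Oh(1/q))\log(eq)/q$, one for each prime power $q$.

\subsection{Notation}
We write $\log$ and $\ln$ for the binary and natural logarithms, $\Ent$ for entropy, $h_2$ for the binary entropy function and $\ind[\cdot]$ for an indicator. We set $t_+ = \max\{t, 0\}$ and $0^0 = 1$. The volume of a set $A$ is $|A|$, and the same symbol denotes the length of a string. A convex body is a compact convex set with non-empty interior, its \textit{facets} are its $(d-1)$-dimensional faces, and \textit{symmetric} always means centrally symmetric. For $\theta \in (0,1)$, we let
\begin{align*}
\phi(\theta) = \max_{\mu \geq 0}\,(1 - e^{-\mu} - \theta\mu) = 1 - \theta + \theta\ln\theta.
\end{align*}

\section{Background}
\label{sec:background}
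We review \textit{singular channels} and \textit{bits-back codes}, and then state the results we need on \textit{convex bodies} and \textit{polynomials}.

\subsection{Singular Channels}
\begin{definition}[Singular channel \cite{sw,bbrs}]
The channel $X \to Y$ is singular if $\frac{dP_{Y \mid X}}{dP_Y}(Y \mid X) = g(Y)$ almost surely, for some measurable function $g$.
\end{definition}
An output $y$ of such a channel reveals only that the input lies in a certain set, whose probability is $a(y) = 1/g(y)$. Hence,
\begin{align}
\label{eq:mi}
I[X;Y] = \Exp[-\log a(Y)].
\end{align}
Our conditions on $K$ are unchanged by reflection, so in the proofs we write the additive channel as $Y = X - U$. It is singular with $a(y) = P_X(y + K)$.

\subsection{Bits-Back Codes}
In a bits-back code, the sender also holds a stream $S$, uniform on $\{0,1\}^\ell$ and independent of $(X^n, Z)$. They map $(X^n, S, Z)$ to a string $W$, in a set that is prefix-free for each value of $Z$. From $(W, Z)$, the receiver must both produce $Y^n$ and recover $S$. The \textit{net length} is $\Exp[|W|] - \ell$. Private randomness can be included in $Z$.\footnote{We do not use the rate analysis of \cite{bbrs}. The target of its greedy sampler is $P_Y$ conditioned on an event, so the acceptance probabilities are $0$ or $1$ and, as far as we can see, decoding the decisions removes no bits from the stream. Its conclusion that the optimal logarithmic redundancy is zero holds regardless, by (\ref{eq:ringtoss}).}

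The difference $H_n^* - nI[X;Y]$ is the excess functional information of \cite{sfrl}. The following routine lemma shows that its limit exists and that it also constrains bits-back codes.

\begin{lemma}
\label{lem:basic}
The sequence $H_n^* - nI[X;Y]$ is non-decreasing, and every bits-back code has net length at least $H_n^*$.
\end{lemma}
\begin{proof}
By the chain rule, every admissible $Z$ satisfies $\Ent[Y^n \mid Z] - nI[X;Y] = I[X^n; Z \mid Y^n]$. If $Z$ is admissible for $n+1$ copies, then $Z' = (Z, X_{n+1})$ is admissible for the first $n$. As the pairs are independent,
\begin{align*}
I[X^n; Z' \mid Y^n] &\leq I[X^n; Z \mid Y^{n+1}, X_{n+1}] \\
&\leq I[X^{n+1}; Z \mid Y^{n+1}].
\end{align*}
For the second claim, $S$ and $Y^n$ are functions of $(W, Z)$, so
\begin{align*}
\Exp[|W|] \geq \Ent[W \mid Z] \geq \ell + \Ent[Y^n \mid S, Z],
\end{align*}
and $(S, Z)$ is admissible common randomness.
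\end{proof}

\subsection{Convex Bodies and Polynomials}
\label{sec:classical}
We use three classical theorems.
\begin{itemize}
\item \textit{Minkowski} (see \cite{schneider}): a full-dimensional convex polytope is determined up to translation by the outer normals and areas of its facets.
\item \textit{Venkov--McMullen} \cite{mcmullen}: a convex body that tiles $\Reals^d$ by translations is a symmetric polytope, and it also tiles along a lattice.
\item \textit{Alon--F\"uredi} \cite{af}: let a polynomial of degree at most $k$ be non-zero somewhere on $\Field_q^2$. Then it is non-zero at $q(q-k)$ or more points if $k \leq q-1$, and at $2q-1-k$ or more points if $q-1 \leq k \leq 2q-2$.
\end{itemize}

\section{Uniform Additive Noise}
Once $Z$ is fixed, a code partitions the input space into cells, each lying in a translate of $K^n$. Its redundancy measures how much of these translates goes unused. A good code therefore needs translates that cover much of space with little overlap, and we begin with this covering problem.

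Assume that $0 \in K$ and put $\rho = \operatorname{diam} K + 1$.

\begin{definition}[Arrangement and profit]
Let $\Torus = \Reals^d / r\mathbb{Z}^d$ for an integer $r \geq 10\rho$. An \textit{arrangement} is a finite multiset $C \subset \Torus^n$, and its \textit{boxes} are the sets $c + K^n$ for $c \in C$. Let $N(x)$ count the boxes containing $x$. For uniform $x \in \Torus^n$, the \textit{density} of $C$ is $\lambda = \Exp[N]$, and its \textit{profit} at price $\theta \in (0,1)$ is
\begin{align}
\Prob[N > 0] - \theta\, \Exp[N].
\end{align}
We write $v_n(\theta)$ for the supremum of the profit over $r$ and $C$.
\end{definition}

If we fix one coordinate $x_i$, the boxes with $x_i \in c_i + K$ form an arrangement in $\Torus^{n-1}$, which we call a \textit{slice}. The profit is the average profit of the slices. Hence $v_n(\theta)$ is non-increasing in $n$ and has a limit $v_\infty(\theta)$.

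\begin{theorem}[Poisson bound]
\label{thm:covering}
If the convex body $K$ is not a symmetric polytope, then $v_\infty(\theta) \leq \phi(\theta)$ for all $\theta \in (0,1)$.
\end{theorem}

Taking $\theta = e^{-\lambda}$ shows that arrangements of a fixed density $\lambda$ cover at most a fraction $1 - e^{-\lambda} + o(1)$ of the torus. This is the fraction that a Poisson process of boxes covers. We prove the theorem separately for non-polytopes and for asymmetric polytopes, keeping $\theta$ fixed.

\subsection{Bodies That Are Not Polytopes}
The idea is to enlarge every box slightly in one coordinate, and to pay for this by deleting a few boxes at random. Slicing along that coordinate then restores the shape of the boxes. If the added volume is as useful as the deleted volume, we can repeat the exchange until every box is kept with tiny probability, and such arrangements obey the Poisson bound.

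For a tiling, the exchange fails because the added volume runs into the neighbouring boxes. The next lemma says that for a non-polytope, one neighbour can obstruct only a small share of the possible enlargements. We prove it in Appendix~\ref{app:slivers}.

\begin{lemma}
\label{lem:slivers}
Suppose $K$ is not a polytope, and let $J \geq 1$ be an integer. For all sufficiently small $\epsilon > 0$, there are sets $D_1, \dots, D_J \subset K$ of volume $\epsilon|K|$ and vectors $s_1, \dots, s_J$ of norm at most $1$ such that $(D_j + s_j) \cap K = \emptyset$ and, for all $b \in \Reals^d$,
\begin{align*}
\sum_{j=1}^J \left|\{x \in D_j : x \notin b + K,\ x + s_j \in b + K\}\right| \leq 2\epsilon|K|.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:covering} for non-polytopes]
For $w \in (0,1]$, define the \textit{$w$-profit} of an arrangement as
\begin{align*}
\Exp[1 - (1-w)^N] - \theta w \lambda.
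\end{align*}
This is the expected profit after keeping each box independently with probability $w$. Let $V_n(w)$ be its supremum. By slicing, $V_n(w)$ decreases to a limit $V(w)$, and $V(1) = v_\infty(\theta)$.

Only arrangements with $\lambda \leq 1/(\theta w)$ matter, since the others do worse than the empty one. The $w$-profit is $\lambda$-Lipschitz in $w$, so $V$ is continuous on $(0,1]$. Jensen's inequality gives $\Exp[(1-w)^N] \geq (1-w)^\lambda$, and hence
\begin{align}
\label{eq:thin_limit}
\limsup_{w \to 0} V(w) \leq \phi(\theta).
\end{align}
We shall show that for all $w \in (0,1]$ and $\delta > 0$, every sufficiently small $\epsilon > 0$ satisfies
\begin{align}
\label{eq:exchange}
V(w) \leq V\big(w/(1+\epsilon)\big) + 2\delta\epsilon.
\end{align}

\textbf{Choosing the parameters.}
Take arrangements $C_n$, with densities at most $\Lambda = 1/(\theta w)$, whose $w$-profits tend to $V(w)$. For a function $F(c,x,i)$, write
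\begin{align*}
\langle F \rangle = \frac{1}{n}\sum_{i=1}^n \sum_{c \in C_n} \Exp\big[\ind[x \in c + K^n]\, F(c,x,i)\big],
\end{align*}
so that $\langle 1 \rangle \leq \Lambda$. Let $M = M(c,x,i)$ count the $c' \in C_n$ such that $x_l \in c'_l + K$ for all $l \neq i$ and $\operatorname{dist}(c'_i, c_i) \leq \rho$. Note that $M$ does not depend on $x_i$.

Pass to a subsequence along which $\langle \ind[M = m] \rangle$ converges for every $m$. The limits are summable, so there is an $M_0 \geq 1$ with
\begin{align}
\label{eq:middle}
\lim_n\, \langle \ind[M_0 < M \leq M_1] \rangle \leq \delta \quad \text{for all } M_1 < \infty.
\end{align}
Take $J \geq 2M_0\Lambda/\delta$ and any $\epsilon$ small enough for Lemma~\ref{lem:slivers}. Put $w' = w/(1+\epsilon)$ and $z = 1 - w'$. From now on, $\langle \cdot \rangle$ also averages over $j \in \{1, \dots, J\}$, and we set
\begin{align*}
\chi = \epsilon^{-1}\,\ind[x_i \in c_i + D_j].
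\end{align*}

\textbf{The exchange.}
Given $i$ and $j$, replace the $i$th factor $K$ of every box by $K \cup (D_j + s_j)$. Let $N'(x)$ count the added pieces that contain $x$, so that $\Exp[N'] = \epsilon\lambda$. Slicing along coordinate $i$ gives
\begin{align*}
\Exp[1 - z^{N+N'}] - \theta w\lambda \leq V_{n-1}(w').
\end{align*}
Thus, the $w$-profit of $C_n$ exceeds $V_{n-1}(w')$ by at most $\Exp[z^{N+N'} - (1-w)^N]$. Since $z - (1-w) = \epsilon w'$, we have
\begin{align*}
z^N - (1-w)^N &\leq \epsilon w' N z^{N-1}, \\
z^N - z^{N+N'} &\geq w' N' z^{N+N'-1}.
\end{align*}
The first right-hand side has expectation $\epsilon w' \langle z^{N-1} \rangle$. Let $x'$ be the point $x$ with $x_i$ replaced by $x_i + s_j$. By a change of variables, the expectation of the second right-hand side, averaged over $i$ and $j$, is $\epsilon w' \langle \chi\, z^{(N+N')(x') - 1} \rangle$.

Let $\mathcal{E}$ be the event that some original box contains $x'$ but not $x$. Outside $\mathcal{E}$, every enlarged box containing $x'$ comes from a box containing $x$, so $(N+N')(x') \leq N(x)$. The excess over $V_{n-1}(w')$ is therefore at most
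\begin{align}
\label{eq:two_terms}
\epsilon w' \left( \langle (1-\chi) z^{N-1} \rangle + \langle \chi\, z^{N-1} \ind[\mathcal{E}] \rangle \right).
\end{align}

\textbf{The first term.}
Fix $c$ and $j$, and let $x$ be uniform on $c + K^n$. Its coordinates are independent, so the average of $\chi$ over $i$ has mean $1$ and variance at most $1/(n\epsilon)$. The factor $z^{N-1}$ lies in $[0,1]$ and does not depend on $i$. Hence $\langle (1-\chi) z^{N-1} \rangle \leq \Lambda/\sqrt{n\epsilon}$.

\textbf{The second term.}
We split according to the value of $M$. Fix $c$, $i$ and all coordinates of $x$ except $x_i$. Only the $M$ boxes counted above can cause $\mathcal{E}$. By Lemma~\ref{lem:slivers}, the average of $\chi\ind[\mathcal{E}]$ over $j$ and $x_i \in c_i + K$ is at most $2M/J$. Thus, the range $M \leq M_0$ contributes at most $\delta$. The average of $\chi$ itself is $1$, so by (\ref{eq:middle}) the range $M_0 < M \leq M_1$ contributes at most $\delta + o(1)$.

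For the last range, define $\bar{M}(x,i)$ like $M$, but with the distance condition $\operatorname{dist}(c'_i, x_i) \leq 2\rho$. Then $M \leq \bar{M}$ whenever $x \in c + K^n$, and $\Exp[\bar{M}] \leq \Lambda(4\rho)^d/|K|$. Using $\chi \leq 1/\epsilon$ and $Nz^{N-1} \leq 1/w'$, the range $M > M_1$ contributes at most
\begin{align*}
\frac{\langle z^{N-1}\bar{M} \rangle}{\epsilon M_1} \leq \frac{\Lambda (4\rho)^d}{\epsilon w' |K| M_1}.
\end{align*}

\textbf{Completing the proof.}
Letting $n \to \infty$ and then $M_1 \to \infty$ in (\ref{eq:two_terms}) proves (\ref{eq:exchange}). Now fix $w_0 \in (0,1)$. The set of $w \in [w_0, 1]$ with $V(1) \leq V(w) + 4\delta\ln(1/w)$ is closed and contains $1$. Since $\epsilon \leq 2\ln(1+\epsilon)$ for $\epsilon \leq 1$, inequality (\ref{eq:exchange}) shows that its minimum is $w_0$. Letting $\delta \to 0$ gives $V(1) \leq V(w_0)$, and (\ref{eq:thin_limit}) finishes the proof.
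\end{proof}

\subsection{A Poisson Bound for Biased Subcubes}
For a polytope, boundedly many neighbours may obstruct every facet, so we need a different argument. At small scales, the boxes look like subcubes of a Boolean cube, and asymmetry makes these subcubes fix more coordinates to $+1$ than to $-1$. If they fixed coordinates only to $+1$, the Poisson bound would follow from Harris' inequality \cite{harris}. We show that any constant bias is enough.

Let $\xi$ be uniform on $\{-1,1\}^m$. We call $c \in \{-1,0,1\}^m$ a \textit{term}, and say it is \textit{satisfied} if $\xi_i = c_i$ whenever $c_i \neq 0$.

\begin{lemma}
\label{lem:biased}
For all $\theta, \beta \in (0,1)$ there is a sequence $\delta_L \to 0$ with the following property. For any $m$ and any finite multiset of terms that each obey
\begin{align*}
\textstyle\sum_i |c_i| \leq L \quad\text{and}\quad \sum_i c_i \geq \beta L,
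\end{align*}
the number $N$ of satisfied terms obeys
\begin{align*}
\Prob[N > 0] - \theta\,\Exp[N] \leq \phi(\theta) + \delta_L.
\end{align*}
\end{lemma}

We shall reveal variables until the surviving terms rarely share a hidden variable, and use the bias to ensure that they still have hidden variables. The first step uses the coupling behind the lopsided local lemma \cite{lopsided}. The decorrelation step adapts the pinning argument of \cite{montanari,rt}.

\begin{proof}
We may assume that $m \geq 2$ and $\lambda = \Exp[N] \leq 1/\theta$. When some variables have been revealed, let $p_c$ be the conditional probability that $c$ is satisfied. Put $\mu = \sum_c p_c$, and let $N_0$ count the terms with $p_c = 1$. For each hidden variable $i$, put $f_i = \sum_c p_c|c_i|$, and let
\begin{align*}
\Delta = \ind[\mu \leq 1/\theta] \sum_{i \text{ hidden}} f_i^2.
\end{align*}

\textbf{The conditional profit.}
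We claim that, given the revealed variables,
\begin{align}
\label{eq:conditional}
\Prob[N > 0] - \theta\mu \leq \phi(\theta) + N_0 + \Delta.
\end{align}
This is clear if $N_0 \geq 1$ or $\mu > 1/\theta$. Otherwise, number the terms with $p_c > 0$, and let $\pi_k$ be the probability that none of the first $k$ is satisfied. Write $l \sim k$ if $l < k$ and the two terms share a hidden variable. We can condition on term $k$ by overwriting its hidden variables, which affects no earlier term except those with $l \sim k$. Hence,
\begin{align*}
\pi_k &\geq \pi_{k-1} - p_k\Big(\pi_{k-1} + \sum_{l \sim k} p_l\Big) \\
&\geq e^{-p_k}\pi_{k-1} - p_k^2 - \sum_{l \sim k} p_k p_l.
\end{align*}
As $N_0 = 0$, each of these terms has a hidden variable. The subtracted products therefore sum to at most $\sum_i f_i^2$. Thus $\Prob[N = 0] \geq e^{-\mu} - \Delta$, which gives (\ref{eq:conditional}).

\textbf{The revealing process.}
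Fix $\eta > 0$ and an integer $T \geq 1$. Let $\psi(s) = \sqrt{1+s^2} - 1$, so that $|\psi'| \leq 1$ and $0 < \psi'' \leq 1$. Let $\gamma_t = (1 - 1/m)^{-t}$, which is at most $4^T$ for $t \leq Tm$. Each term has an account $B_c$, initially $0$, and a weight $\omega_c = \psi'(B_c/L)$. For hidden $i$, put $g_i = \sum_c p_c\omega_c c_i$. Each round $t = 0, \dots, Tm-1$ has two phases:
\begin{enumerate}
\item \textit{Forced steps.} While some hidden $i$ has $g_i \leq \eta f_i$, take the smallest such $i$, add $\gamma_t c_i$ to $B_c$ for every $c$, and reveal $\xi_i$.
\item \textit{Random step.} Draw an independent uniform index from $\{1, \dots, m\}$, and reveal that variable if it is hidden.
\end{enumerate}
By \textit{time $t$} we mean the moment between the two phases of round $t$. Throughout, the hidden variables remain uniform given the history.

Condition on the whole of $\xi$ and fix $c$. The quantity
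\begin{align}
\label{eq:martingale}
B_c + \gamma_t \sum_{i \text{ hidden}} c_i
\end{align}
is unchanged by forced steps. A random step multiplies the sum by $1 - 1/m$ in expectation, so (\ref{eq:martingale}) is a martingale in $t$. It starts at $\beta L$ or above, and each increment has variance at most $16^T L/m$. The same reasoning with $|c_i|$ in place of $c_i$ shows that the sum of $\gamma_t|c_i|$ over all forced steps has conditional expectation at most $L$. Summing this over the satisfied terms and averaging over $\xi$, we obtain
\begin{align}
\label{eq:budget}
\Exp\Big[\sum_{\text{forced steps}} \gamma_t f_i\Big] \leq \lambda L,
\end{align}
where $f_i$ is evaluated just before the step.

\textbf{Few terms are fully revealed.}
Let $\Phi$ be the sum of $\psi(B_c/L)$ over the satisfied terms. By Taylor's theorem, its expected increase in a forced step, given the history, is at most
\begin{align*}
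\frac{\gamma_t g_i}{L} + \frac{\gamma_t^2 f_i}{2L^2} \leq \Big(\eta + \frac{4^T}{L}\Big)\frac{\gamma_t f_i}{L}.
\end{align*}
Random steps do not change $\Phi$, so (\ref{eq:budget}) gives $\Exp[\Phi] \leq (\eta + 4^T/L)\lambda$ at every time. If $p_c = 1$, then $c$ is satisfied and (\ref{eq:martingale}) equals $B_c$. In that case, either $B_c \geq \beta L/2$ or the martingale has fallen by at least $\beta L/2$. By the inequalities of Markov and Chebyshev, at every time,
\begin{align}
\label{eq:finished}
\Exp[N_0] \leq \lambda\left(\frac{\eta + 4^T/L}{\psi(\beta/2)} + \frac{4T\,16^T}{\beta^2 L}\right).
\end{align}

\textbf{The terms decorrelate.}
Let $G = \sum_c p_c\omega_c$, and note that $|G|, |g_i| \leq \mu$. Revealing $\xi_i$ multiplies $p_c$ by $1 + c_i\xi_i$. With the weights held fixed, this changes $G$ to $G + \xi_i g_i$.

In a forced step, updating the weights moves $G$ by at most $\gamma_t f_i/L$. The subsequent revelation does not decrease $\Exp[\psi(G)]$, by convexity. Hence, by (\ref{eq:budget}), all forced steps together decrease $\Exp[\psi(G)]$ by at most $\lambda$.

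At time $t$, every hidden $i$ has $g_i > \eta f_i$. Let $\kappa = \psi''(2/\theta)/2$, and note that $\psi'' \geq 2\kappa$ on $[-2/\theta, 2/\theta]$. The random step therefore increases $\psi(G)$ by at least $\kappa\eta^2\Delta/m$ in conditional expectation. Initially $\psi(G) = 0$, and at the end $\Exp[\psi(G)] \leq \Exp[\mu] = \lambda$. As there are $Tm$ rounds, at some time $t$ we have
\begin{align}
\label{eq:pinning}
\Exp[\Delta] \leq \frac{2\lambda}{\kappa\eta^2 T}.
\end{align}

\textbf{Completing the proof.}
Take expectations in (\ref{eq:conditional}) at this time. The bounds (\ref{eq:finished}) and (\ref{eq:pinning}) depend on the terms only through $\lambda \leq 1/\theta$. Both become arbitrarily small if we take $\eta$ small, then $T$ large, and then any sufficiently large $L$.
\end{proof}

\subsection{Asymmetric Polytopes}
\begin{proof}[Proof of Theorem~\ref{thm:covering} for asymmetric polytopes]
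Apply Minkowski's theorem to $K$ and $-K$. It gives a unit vector $u$ such that the faces $F_\pm$ with outer normals $\pm u$ have $(d-1)$-dimensional areas $\alpha_+ > \alpha_- \geq 0$. We think of $u$ as pointing upwards, and call all facets other than $F_\pm$ \textit{oblique}. Choose a compact set $F'$ of area $\alpha' > \alpha_-$ in the relative interior of $F_+$, and $h \in (0,1]$ such that $F' - [0,h]u \subset K$. For a fixed $L$, put
\begin{align*}
\beta = \frac{\alpha' - \alpha_-}{6\alpha_+}, \qquad \tau = \frac{L|K|}{3\alpha_+ n},
\end{align*}
and let $n$ be so large that $2\tau \leq h$. Consider any arrangement with $\lambda \leq 1/\theta$. Implied constants may depend on $K$, $\theta$ and the choices of $u$, $F'$ and $h$, and on $L$ where indicated.

\textbf{Passing to a Boolean cube.}
Draw $y \in \Torus^n$ and $\xi \in \{-1,1\}^n$ uniformly and independently, and set $x_i = y_i - \xi_i\tau u$. Then $x$ is uniform and independent of $\xi$, and $x_i$ is an endpoint of the segment $\sigma_i = y_i + [-\tau,\tau]u$. We ignore the null event that an endpoint lies on the boundary of some $c_i + K$.

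Call a box $c$ \textit{active} if $\sigma_i$ meets $c_i + K$ for every $i$. The number $A$ of active boxes satisfies
\begin{align}
\label{eq:active}
\Exp[A] = \lambda(1 + \Oh(\tau))^n = \Oh_L(1).
\end{align}
Call $i$ \textit{frozen} if $\sigma_i$ meets an oblique facet of $c_i + K$ for some active $c$. Given $y$ and the frozen $\xi_i$, each box that can still contain $x$ is a term in the remaining variables. It can require $\xi_i = \pm 1$ only if $\sigma_i$ meets $c_i + F_\pm$, respectively. It does require $\xi_i = 1$ if $i$ is not frozen and $\sigma_i$ meets $c_i + F'$.

\textbf{Most boxes are biased.}
For a box $c$, let $n_+$, $n_-$ and $n'$ count the $i$ for which $\sigma_i$ meets $c_i + F_+$, $c_i + F_-$ and $c_i + F'$. Call $c$ \textit{typical} if $n_+ + n_- \leq L$ and $n' - n_- \geq \beta L$. This property depends only on $y$.

Conditionally on $x \in c + K^n$, the three counts are binomial. The success probability is $\tau\alpha'/|K|$ for $n'$ and at most $\tau\alpha_\pm/|K|$ for $n_\pm$. Hence $n_+ + n_-$ has mean at most $2L/3$, the difference $n' - n_-$ has mean at least $2\beta L$, and each count has variance at most $L/3$. By Chebyshev's inequality and a union bound, $x$ lies in an atypical box with probability $\Oh(1/L)$.

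\textbf{Freezing rarely affects the bias.}
Say that there is a \textit{collision} at $i$ if $i$ is frozen and $\sigma_i$ meets $c_i + F'$ for some active $c$. Fix $i$, an integer $A_0$ and all $y_l$ with $l \neq i$. Let $C'$ be the multiset of the $c_i$ over those boxes for which $\sigma_l$ meets $c_l + K$ for all $l \neq i$. As in (\ref{eq:active}), the expected size of $C'$ is $\Oh_L(r^d)$.

Divide $\Torus$ into unit cubes $Q$, and let $M_Q$ count the members of $C'$ within distance $\rho$ of $Q$. We give two bounds on the volume of the set of $y_i \in Q$ that produce a collision at $i$ and have $A \leq A_0$.

First, suppose $\sigma_i$ meets a given translate of $F'$ and a given translate of an oblique facet. Their hyperplanes are not parallel, so the crossing point on $F'$ lies in a strip of area $\Oh(\tau)$. This confines $y_i$ to volume $\Oh(\tau^2)$, and summing over pairs gives the bound $\Oh(M_Q^2\tau^2)$.

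Second, take a vertical interval of length $h$, and list its crossings with the sets $b + F'$, $b \in C'$, from the top down and with multiplicity. By the choice of $h$, the $k$th crossing lies in at least $k$ of the sets $b + K$. If $A \leq A_0$, then $\sigma_i$ can contain only the first $A_0$ crossings. Each vertical line near $Q$ is covered by $\Oh(1)$ such intervals, so integrating over the lines gives the bound $\Oh(A_0\tau)$.

The volume is at most the geometric mean of the two bounds, which is $\Oh(M_Q\sqrt{A_0}\,\tau^{3/2})$. Each member of $C'$ is counted by $\Oh(1)$ cubes. We sum over $Q$, divide by $r^d$, average over the $y_l$ and sum over $i$. Together with (\ref{eq:active}), this gives
\begin{align*}
\Prob[\text{some collision}] = \Oh_L\big(\sqrt{A_0/n} + 1/A_0\big),
\end{align*}
which is $\Oh_L(n^{-1/3})$ for $A_0 = \lceil n^{1/3} \rceil$.

\textbf{Completing the proof.}
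If there is no collision, the terms arising from typical boxes satisfy the hypotheses of Lemma~\ref{lem:biased}. The conditional profit is always at most $1$, and the atypical boxes add at most the probability that they cover $x$. Therefore,
\begin{align*}
v_n(\theta) \leq \phi(\theta) + \delta_L + \Oh(1/L) + \Oh_L(n^{-1/3}).
\end{align*}
We let $n \to \infty$ and then $L \to \infty$.
\end{proof}

\subsection{Rate Analysis for Uniform Additive Noise}
To return to coding, we must allow non-uniform inputs. Let $\tilde{v}_n(\theta)$ be the supremum of $\Prob[N > 0] - \theta\,\Exp[N]$ over finite families of boxes in $(\Reals^d)^n$, where now $x \sim P_X^{\otimes n}$. We prove the following comparison in Appendix~\ref{app:input}.

\begin{lemma}
\label{lem:input}
If $P_X$ has an almost everywhere positive density, then $\limsup_n \tilde{v}_n(\theta) \leq v_\infty(\theta)$.
\end{lemma}

\begin{theorem}[Constant redundancy of uniform noise]
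\label{thm:rate}
Let $Y = X + U$, where $U$ is uniform on a convex body $K \subset \Reals^d$ and independent of $X$. Assume that $X$ has an almost everywhere positive density and that $I[X;Y] < \infty$.
\begin{enumerate}
\item If $K$ is not a centrally symmetric polytope, then
\begin{align}
H_n^* = nI[X;Y] + \log e - o(1),
\end{align}
and no bits-back code has a smaller net length.
\item $\Rc = 0$ if and only if $K$ tiles $\Reals^d$ by translations.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{From entropy to profit.}
Consider an admissible $Z$ with $\Ent[Y^n \mid Z] < \infty$. Let $p_Z$ be the conditional mass function of $Y^n$, and let $a_n(c) = P_X^{\otimes n}(c + K^n)$. Given $Z$, almost every input mapped to $c$ lies in $c + K^n$. Hence $\Xi = a_n(Y^n)/p_Z(Y^n) \geq 1$, and by (\ref{eq:mi}),
\begin{align*}
\Ent[Y^n \mid Z] - nI[X;Y] = \Exp[\log\Xi].
\end{align*}
Moreover,
\begin{align*}
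\Exp[(1 - \theta\Xi)_+ \mid Z] = \sum_c \big(p_Z(c) - \theta a_n(c)\big)_+ \leq \tilde{v}_n(\theta),
\end{align*}
because any finite sum of the positive summands is at most the profit of the corresponding boxes. We now use an identity that also underlies the converse in \cite{functional}: for $s \geq 1$,
\begin{align*}
\ln s = \int_0^1 \frac{1 - \theta - (1 - \theta s)_+}{\theta}\, d\theta.
\end{align*}
Since $\tilde{v}_n(\theta) \leq 1 - \theta$, Tonelli's theorem, Fatou's lemma and Lemma~\ref{lem:input} give
\begin{align}
\label{eq:integral}
\Rc \geq \log e \int_0^1 \frac{1 - \theta - v_\infty(\theta)}{\theta}\, d\theta.
\end{align}

\textbf{The first claim.}
By Theorem~\ref{thm:covering}, the integrand is at least $\ln(1/\theta)$, which integrates to $1$. The matching upper bound is (\ref{eq:ringtoss}), and Lemma~\ref{lem:basic} covers bits-back codes.

\textbf{The second claim.}
If $K$ tiles, then it tiles along a lattice. Let $Z$ be a uniformly random shift of the resulting lattice tiling by $K^n$, and output the $c$ whose box contains $X^n$. This dithered quantiser \cite{zf} simulates the channel and has $\Xi = 1$.

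Conversely, let $\Rc = 0$. The integrand in (\ref{eq:integral}) is non-negative and $v_\infty \leq v_1 \leq 1 - \theta$, so $v_1(\theta) = 1 - \theta$ for some $\theta$. Pointwise,
\begin{align*}
1 - \theta - (\ind[N > 0] - \theta N) \geq \min\{\theta, 1-\theta\}\,|N - 1|.
\end{align*}
Hence there are arrangements with $n = 1$ and $\Exp[|N-1|]$ arbitrarily small. Lift them to $\Reals^d$. By averaging over shifts, for each $k$ we find a family of translates of $K$ with $\int_{\|x\| \leq k} |N - 1|\,dx \leq 1/k$. The number of translation vectors in any fixed ball stays bounded as $k \to \infty$. A subsequence therefore converges locally, and as $\partial K$ is null, the limit has $N = 1$ almost everywhere. This is a tiling.
\end{proof}

\section{Affine Channels}
We now show that algebraic structure can keep the redundancy below $\log e$ even when it cannot vanish. Call a channel \textit{$\Field_q$-affine} if $P_{Y \mid X = x}$ is uniform on a $k$-dimensional affine subspace $A_x \subset \Field_q^m$, where $k$ and $m$ do not depend on $x$. Such a channel is singular, with $a(y) = \Prob[y \in A_X]$ and $P_Y(y) = q^{-k}a(y)$. In the \textit{line--point channel}, $X$ is uniform on the $q^2 + q$ lines of $\Field_q^2$ and $Y$ is a uniform point on $X$.

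\begin{theorem}[Intermediate redundancies]
\label{thm:affine}
Every $\Field_q$-affine channel satisfies $\Rc \leq \frac{q}{q-1}h_2(1/q)$. For the line--point channel,
\begin{align}
\frac{q-1}{q}\,h_2\Big(\frac{1}{q+1}\Big) \leq \Rc \leq \frac{q}{q-1}\,h_2\Big(\frac{1}{q}\Big).
\end{align}
In particular, this channel has $0 < \Rc < \log e$ for all prime powers $q \geq 3$, and $\Rc = (1 + \Oh(1/q))\log(eq)/q$.
\end{theorem}

The code below is a rejection-sampled linear code in the sense of Zhao and Li \cite{zl}, with a coding distribution modelled on \cite{ringtoss,functional}. The converse combines majorisation, as in \cite{li}, with a known polynomial bound on partial blocking sets \cite{bs,bcps}.

\begin{proof}
\textbf{Upper bound.}
Powers of an $\Field_q$-affine channel are $\Field_q$-affine, so it suffices to treat $n = 1$. Let $Z$ consist of independent uniformly random affine maps $\varphi_1, \varphi_2, \ldots \colon \Field_q^m \to \Field_q^k$ and a uniformly random ordering of $\Field_q^m$. The sender finds the first $T$ such that $\varphi_T$ has a zero in $A_X$, and lets $Y$ be the first such zero in the ordering. The law of $Z$ is translation invariant, and the translations that preserve $A_x$ act transitively on it. Hence $Y$ is uniform on $A_X$.

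On $A_x$, each $\varphi_t$ has the form $v \mapsto Mv + b$, with independent uniform $M \in \Field_q^{k \times k}$ and $b \in \Field_q^k$. If it has no zero, some row vector $\zeta \neq 0$ satisfies $\zeta M = 0$ and $\zeta b = 1$. This has probability at most $(q^k - 1)q^{-k-1} < 1/q$, so $\Exp[T] \leq q/(q-1)$. Define
\begin{align*}
Q_Z(y) = a(y)\sum_{t \geq 1}(q-1)q^{-t}\,\ind[\varphi_t(y) = 0].
\end{align*}
Then $\Exp[\sum_y Q_Z(y)] = \sum_y q^{-k}a(y) = 1$. By Jensen's inequality and (\ref{eq:mi}),
\begin{align*}
\Ent[Y \mid Z] &\leq \Exp[-\log Q_Z(Y)] \\
&\leq I[X;Y] + \Exp[T]\log q - \log(q-1) \\
&\leq I[X;Y] + \tfrac{q}{q-1}\,h_2(1/q).
\end{align*}

\textbf{Lower bound.}
By Lemma~\ref{lem:basic}, we may again take $n = 1$. Here $I[X;Y] = \log q$. Given $Z$, a code assigns each line to one of its points. Let $n_1 \geq n_2 \geq \cdots$ be the numbers of lines assigned to the different points. Then $n_1 + \dots + n_j$ is at most the number of lines that meet the first $j$ points.

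Translate one of these points to the origin, and call the others $y_2, \dots, y_j$. The lines avoiding the origin are $\{y : v \cdot y = 1\}$ for $v \neq 0$. Such a line avoids all $j$ points exactly when $\prod_{l=2}^j (1 - v \cdot y_l) \neq 0$. This polynomial in $v$ has degree at most $j-1$ and is non-zero at $v = 0$. By the Alon--F\"uredi theorem, at least $q(q-j+1) - 1$ lines avoid the points if $j \leq q$, and at least $2q - j - 1$ do if $q \leq j \leq 2q-1$. Thus, $(n_j)$ is majorised by
\begin{align*}
(q+1,\ \underbrace{q, \dots, q}_{q-1},\ \underbrace{1, \dots, 1}_{q-1}).
\end{align*}
After normalisation, this vector has entropy $\log q + \frac{q-1}{q}h_2(\frac{1}{q+1})$. The bound follows because entropy is Schur-concave.

\textbf{Comparing the bounds.}
The upper bound is the entropy of a geometric distribution with failure probability $1/q$. It decreases with $q$ and is less than $1.38 < \log e$ at $q = 3$. The asymptotic formula follows from $h_2(p) = p\log(e/p) + \Oh(p^2)$.
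\end{proof}

\section{Conclusion}
We studied the constant term in the cost of simulating a memoryless singular channel. For uniform noise on a convex body that is not a symmetric polytope, and inputs with a positive density, this term is exactly $\log e$. The codes of \cite{functional,li} are then optimal up to $o(1)$ in conditional entropy, and bits-back coding cannot improve on them. The line--point channels show that the term takes infinitely many other values.

Our converse has two limitations. It gives no useful rate of convergence, and it does not determine $\Rc$ for symmetric polytopes that fail to tile, such as the regular octagon. We also do not know whether a channel with finite alphabets can have $\Rc = \log e$, or whether the possible values are dense in $[0, \log e]$.

\appendices
\section{Proof of Lemma~\ref{lem:slivers}}
\label{app:slivers}
As $K$ is not a polytope, $d \geq 2$. Given a vertical direction, write
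\begin{align*}
K = \{(p,h) : p \in \Omega,\ f_-(p) \leq h \leq f_+(p)\},
\end{align*}
with $\Omega \subset \Reals^{d-1}$, $f_-$ convex and $f_+$ concave. We claim that we can choose this direction and closed balls $\Omega_1, \dots, \Omega_J \subset \operatorname{int}\Omega$ so that each facet meets at most one of the \textit{patches} $\{(p, f_+(p)) : p \in \Omega_j\}$.

There are at most countably many facets. If there are infinitely many, choose a direction for which infinitely many face upwards, and place the patches in the relative interiors of $J$ of them. If there are finitely many, their union is closed. It is not all of $\partial K$, since otherwise $K$ would be a finite intersection of half-spaces. We then take the direction from an interior point to a boundary point outside this union, and place all patches near that point.

Put $t_j = \epsilon|K|/|\Omega_j|$, $s_j = (0, t_j)$ and
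\begin{align*}
D_j = \{(p,h) : p \in \Omega_j,\ f_+(p) - t_j < h \leq f_+(p)\}.
\end{align*}
These sets have the right volume, lie in $K$ for small $\epsilon$, and satisfy $(D_j + s_j) \cap K = \emptyset$. Let $G$ be the closure of the graph of $f_-$, and define
\begin{align*}
\nu_t(b) = \sum_{j=1}^J \frac{|\{p \in \Omega_j : \operatorname{dist}((p, f_+(p)),\, b + G) \leq t\}|}{|\Omega_j|}.
\end{align*}
If $x = (p,h) \in D_j$ lies outside $b + K$ and $x + s_j$ lies inside, then the segment between them meets $b + G$. It does so within distance $t_j$ of $(p, f_+(p))$. Hence, the sum in the lemma is at most $\epsilon|K|\nu_t(b)$ with $t = \max_j t_j$.

It remains to show that $\sup_b \nu_t(b) \leq 2$ for small $t$. If not, there are $t^{(k)} \to 0$ and $b^{(k)}$ with $\nu_{t^{(k)}}(b^{(k)}) > 2$. The $b^{(k)}$ are bounded, so they have a limit point $b = (b', b'')$. The reverse Fatou lemma gives $\nu_0(b) \geq 2$.

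Apart from the null set $b' + \partial\Omega$, the points counted by $\nu_0(b)$ are zeros of the concave function
\begin{align*}
p \mapsto f_+(p) - f_-(p - b') - b''
\end{align*}
on $\operatorname{int}\Omega \cap (b' + \operatorname{int}\Omega)$. If this function is positive somewhere, its zeros lie on the boundary of a convex set and form a null set. Otherwise, its zeros form a convex set, on which $f_+$ is both concave and convex, and hence affine. If that set is not null, the graph of $f_+$ above it lies in a single facet, which meets at most one patch. In every case $\nu_0(b) \leq 1$, a contradiction. \hfill$\square$

\section{Proof of Lemma~\ref{lem:input}}
\label{app:input}
Fix $k$ and an integer $r \geq 10\rho$, and let $Q = [0,r)^d$. Let $E_m$ be the subset of $Q$ on which the density of $X$ is at least $1/m$. By assumption, $|Q \setminus E_m| \to 0$. For large $m$, let $P_m$ be uniform on $E_m$, and let $w_m$ be the supremum of the profit of finite families of boxes in $(\Reals^d)^k$ under $P_m^{\otimes k}$.

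We can write $P_X$ as a mixture in which $P_m$ has weight $|E_m|/m > 0$. As $n \to \infty$, with probability tending to $1$ at least $k$ of the inputs are drawn from $P_m$. Condition on which inputs these are, and on the values of all inputs except the first $k$ of them. The conditional profit is then at most $w_m$, and otherwise it is at most $1$. Hence $\limsup_n \tilde{v}_n(\theta) \leq w_m$.

To bound $w_m$, take a family with non-negative profit, so that its cost $\theta\,\Exp[N]$ is at most $1$. As $m \to \infty$, the measure $P_m^{\otimes k}$ tends to the uniform distribution on $Q^k$ in total variation. Deleting the boxes that are not contained in $Q^k$ uncovers only points near its boundary, and so loses at most $2dk\rho/r + o(1)$ in profit.

Each remaining box has uniform probability $(|K|/r^d)^k$. Its probability under $P_m^{\otimes k}$ is therefore $1 + o(1)$ times this value, uniformly in its position. Thus, passing to the uniform distribution changes both the cost and the covered probability by $o(1)$, uniformly over such families. The remaining boxes form an arrangement in $\Torus^k$, so
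\begin{align*}
\limsup_{m \to \infty} w_m \leq v_k(\theta) + 2dk\rho/r.
\end{align*}
We let $r \to \infty$ and then $k \to \infty$. \hfill$\square$

\end{document}
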